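\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\KL}{\mathcal{KL}}
\newcommand{\Kinf}{\mathcal{K}_\infty}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\normt}[1]{|\!|\!|#1|\!|\!|}

\title{\bf Event-triggered control of globally Lipschitz infinite-dimensional
systems with unbounded input operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study switching-based event-triggered implementations of a feedback that
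exponentially stabilizes a globally Lipschitz evolution equation. On Banach
spaces, with a zero-class admissible input operator and under an equicontinuity
condition, we show that one dwell time gives uniform global asymptotic stability
for every ISS Lyapunov function used in the trigger. Neither the patching
condition nor the small sector bound of Katz and Mironchenko is needed. On
Hilbert spaces, with compact feedback and a small relative threshold,
admissibility can be replaced by boundedness of $(sI-A)^{-1}B$ on a right
half-plane. This covers analytic semigroups with any input operator mapping
boundedly into the extrapolation space. The resolvent condition is sharp:
whenever it fails for an exponentially stable linear plant on complex Hilbert
spaces, some rank-one feedback is exponentially stabilizing in continuous time
but produces nonzero periodic solutions for arbitrarily small sampling periods.
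\end{abstract}

\section{Introduction}

An event-triggered (ET) controller holds its value until the error caused by
holding reaches a state-dependent threshold. For ODEs, Tabuada \cite{Tab07}
derived such a threshold from an input-to-state stability (ISS) Lyapunov
function, and a small-gain version of this design is given in \cite{LiJ15}.
Accumulation of updates can be prevented by waiting a fixed dwell time after
each of them \cite{SeF16,APDN16}. The loop then switches between a
time-triggered phase and an event-triggered phase, and stability of each phase
alone does not settle stability of the whole.

In infinite dimensions even the time-triggered phase is delicate, since fast
sampling may destroy stability \cite{ReT02}. Logemann, Rebarber and Townley
\cite{LRT03} proved that a compact, exponentially stabilizing feedback for a
linear system on a Hilbert space survives fast periodic sampling in two cases:
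the input operator $B$ is bounded, or the semigroup is analytic. Sufficient
conditions for Riesz-spectral systems are given in \cite{ReT06}, and globally
Lipschitz delay systems are treated in \cite{PeF17}. Wakaiki and Sano
\cite{WaS20,WaS22} developed ET schemes for compact feedback, allowing small
Lipschitz perturbations. For unbounded $B$ they check the trigger periodically
and start from power stability of the discretized system. The schemes in
\cite{BaE25,BBELL26} allow noncompact feedback for linear systems with bounded
$B$. The paper \cite{BBELL26} also obtains a uniform dwell time when the
monitored part of the dynamics has a bounded generator, and shows that in general
no such dwell time exists.

Our starting point is the work of Katz and Mironchenko \cite{KaM25}. They
consider $\dot x=Ax+Bf(u)$ on a Hilbert space, with bounded $B$, a compact
feedback, and $f$ in a narrow sector around the identity. Their main result
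\cite[Theorem~1]{KaM25} gives uniform global asymptotic stability of the
switching scheme under an extra condition on iterated comparison functions,
which patches the two phases together. That condition forces the sampled
dynamics to contract the norm in a single step (Remark~\ref{rem:KM}). Unbounded
input operators for analytic semigroups are left there for future work.

\smallskip
\textbf{Contribution.}
In Section~\ref{sec:adm} we remove the patching condition, with a dwell time
that does not depend on the Lyapunov function (Theorem~\ref{thm:main}). The
sector bound is replaced by exponential stability of the nonlinear
continuous-time loop, so the Lipschitz constant is arbitrary. We allow Banach
spaces and zero-class admissible $B$. Compactness of the feedback is relaxed to an
equicontinuity condition, which holds for every bounded feedback if the semigroup
is analytic.

In Section~\ref{sec:nonadm} we drop admissibility, for Hilbert spaces, compact
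feedback and small relative thresholds. We prove exponential stability assuming
that $(sI-A)^{-1}B$ is bounded on a right half-plane (Theorem~\ref{thm:L2}).
This contains both cases of \cite{LRT03} and extends them to nonlinear ET loops.

In Section~\ref{sec:nec} we prove that this resolvent condition is necessary, for
every exponentially stable linear plant on complex Hilbert spaces
(Theorem~\ref{thm:nec}). For such plants this determines exactly the input
operators for which every compact stabilizing feedback survives fast sampling
(Corollary~\ref{cor:iff}). We are not aware of an earlier characterization of
this kind.

\smallskip
\textbf{Notation.}
We write $\B(U,X)$ for the bounded linear operators from $U$ to $X$,
$\R_+=[0,\infty)$ and $\C_+=\{s:\re s\ge0\}$. The comparison classes $\Kinf$ and
$\KL$ have their usual meaning \cite{Mir23}, and $D^+$ is the upper right Dini
derivative. Piecewise continuous functions are right-continuous, with left limits
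and finitely many jumps on bounded intervals. The letter $C$ stands for constants
that may change from line to line.

\section{Problem formulation}

Let $X,U,Y$ be Banach spaces. Let $A$ generate a $C_0$-semigroup $T$ on $X$ with
$\|T(t)\|\le Me^{\nu t}$, and put $R(s)=(sI-A)^{-1}$. We keep the same symbols
for the extensions of these operators to the extrapolation space $X_{-1}$. Let
$B\in\B(U,X_{-1})$ and $F\in\B(X,Y)$. Consider
\begin{equation}\label{eq:sys}
\dot x(t)=Ax(t)+Bf(x(t),u(t)),\qquad x(0)=x_0,
\end{equation}
where $f:X\times Y\to U$ satisfies $f(0,0)=0$ and, for some $L>0$,
\[
\|f(x,u)-f(x',u')\|\le L(\|x-x'\|+\|u-u'\|).
\]
A Lipschitz drift term is included by using the input operator $(I,B)$ on
$X\times U$.

Given a dwell time $\tau>0$ and a threshold $\rho:X\to\R_+$, the ET controller is
\begin{equation}\label{eq:ET}
\begin{aligned}
u(t)&=Fx(t_k),\quad t\in[t_k,t_{k+1}),\qquad t_0=0,\\
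t_{k+1}&=\inf\big\{t\ge t_k+\tau:\
\|f(x(t),Fx(t_k))-f(x(t),Fx(t))\|\ge\rho(x(t))\big\},
\end{aligned}
\end{equation}
with $\inf\emptyset=\infty$. The choice $\rho=0$ gives periodic sampling. The
\emph{holding error} is
\begin{equation}\label{eq:err}
d(t)=f(x(t),Fx(t_k))-f(x(t),Fx(t)),\qquad t\in[t_k,t_{k+1}).
\end{equation}
The loop is \emph{uniformly globally asymptotically stable} (UGAS) if
$\|x(t)\|\le\beta(\|x_0\|,t)$ for some $\beta\in\KL$ and all $x_0\in X$, $t\ge0$.

Set $\Phi_tv=\int_0^tT(t-s)Bv(s)\dd s$.

\begin{assumption}\label{as:adm}
$B$ is zero-class admissible: $\Phi_t\in\B(L_\infty(0,t;U),X)$ for all $t>0$, and
$\|\Phi_t\|\to0$ as $t\to0^+$.
\end{assumption}

This holds if $B$ is bounded, or $L_p$-admissible for some $p<\infty$. By the
identity
\begin{equation}\label{eq:concat}
\Phi_tv=T(t-a)\Phi_av+\Phi_{t-a}v(a+\cdot),\qquad 0\le a\le t,
\end{equation}
Assumption~\ref{as:adm} makes $t\mapsto\Phi_tv$ continuous in $X$. Apply the
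contraction principle on successive intervals of a length $h$ with
$L(1+\|F\|)\|\Phi_h\|\le\frac12$. It shows that \eqref{eq:sys}, \eqref{eq:ET} has
a unique continuous mild solution on $\R_+$. So does
\begin{equation}\label{eq:dist}
\dot x=Ax+B\big(f(x,Fx)+d\big),\qquad x(0)=x_0,
\end{equation}
for every piecewise continuous $d$; we denote this solution by $\phi(t,x_0,d)$.
The same argument gives, for each $S>0$,
\begin{equation}\label{eq:incr}
\|\phi(t,x_0,d)-\phi(t,x_0,d')\|\le C_S\sup_{[0,t]}\|d-d'\|,\qquad 0\le t\le S.
\end{equation}
The ET solution equals $\phi(\cdot,x_0,d)$ with $d$ given by \eqref{eq:err}.

\begin{assumption}\label{as:stab}
There are $N,\xi>0$ with $\|\phi(t,x_0,0)\|\le Ne^{-\xi t}\|x_0\|$ for all
$x_0\in X$ and $t\ge0$.
\end{assumption}

\begin{assumption}\label{as:equi}
For each $S>0$, $\|F(T(h)-I)\Phi_S\|\to0$ as $h\to0^+$.
\end{assumption}

Assumption~\ref{as:equi} asks for equicontinuity of the forced responses seen
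through $F$. It is not required of the free responses $FT(\cdot)x_0$.

\begin{prop}\label{prop:equi}
Under Assumption~\ref{as:adm}, each of the following implies
Assumption~\ref{as:equi}:
(a) $X$ is reflexive and $F$ is compact;
(b) $B$ is a compact operator into $X$;
(c) $T$ is norm continuous on $(0,\infty)$.
\end{prop}

\begin{proof}
(a) The adjoint semigroup is strongly continuous and $F^*$ is compact. Hence
\begin{equation}\label{eq:FT}
\|F(T(h)-I)\|=\|(T(h)^*-I)F^*\|\to0,\qquad h\to0^+.
\end{equation}
Compactness is used in this way in \cite{LRT03,WaS20}.

(b) The set $\{T(t)Bv:t\le S,\ \|v\|\le1\}$ is relatively compact, and
$S^{-1}\Phi_S$ maps the unit ball into its closed convex hull. So $\Phi_S$ is
compact, and $T(h)\to I$ uniformly on compact sets.

(c) For $0<a<S$ and $h\le1$, \eqref{eq:concat} gives
$\|(T(h)-I)\Phi_S\|\le\|T(a+h)-T(a)\|\|\Phi_S\|+C\|\Phi_a\|$. Let $h\to0$ and then
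$a\to0$.
\end{proof}

\section{Event-based stabilization with admissible input operators}\label{sec:adm}

\subsection{Disturbed closed-loop system}

For $\zeta>0$ let $|d|_{\zeta,t}=\sup_{0\le s\le t}e^{-\zeta(t-s)}\|d(s)\|$. The
second part of the next result says that the gain from $d$ to the short-time
oscillation of $Fx$ can be made arbitrarily small.

\begin{prop}\label{prop:gain}
Let Assumptions~\ref{as:adm}--\ref{as:equi} hold and let $\zeta\in(0,\xi)$. There
is $C_0$ such that all solutions $x=\phi(\cdot,x_0,d)$ satisfy
\begin{equation}\label{eq:ISS}
\|x(t)\|\le C_0\big(e^{-\zeta t}\|x_0\|+|d|_{\zeta,t}\big).
\end{equation}
For each $\varepsilon>0$ there are $h_\varepsilon\in(0,1]$ and $C_\varepsilon$
such that all solutions satisfy
\begin{equation}\label{eq:osc}
\|Fx(t)-Fx(s)\|\le C_\varepsilon e^{-\zeta t}\|x_0\|+\varepsilon|d|_{\zeta,t},
\qquad 0\le s\le t\le s+h_\varepsilon.
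\end{equation}
\end{prop}

\begin{proof}
For $S\ge1$ and $t\ge0$ put $a=\max\{0,t-S\}$ and $z(r)=\phi(r-a,x(a),0)$. By
\eqref{eq:incr},
\begin{equation}\label{eq:xz}
\|x(r)-z(r)\|\le C_Se^{\zeta S}|d|_{\zeta,t},\qquad r\in[a,t].
\end{equation}
First choose $S$ with $Ne^{-(\xi-\zeta)S}\le\frac12$. Then
\[
e^{\zeta t}\|x(t)\|\le N\|x_0\|+\tfrac12e^{\zeta a}\|x(a)\|
+C_Se^{\zeta S}e^{\zeta t}|d|_{\zeta,t}.
\]
Since $e^{\zeta t}|d|_{\zeta,t}$ is nondecreasing, taking suprema over $[0,t]$
gives \eqref{eq:ISS}.

For \eqref{eq:osc} we choose $S\ge1$ anew. Let $h=t-s\le1$, so that $s\ge a$. We
have
\[
\|Fz(t)\|+\|Fz(s)\|\le2\|F\|Ne^{\xi}e^{-\xi(t-a)}\|x(a)\|.
\]
If $a=0$, this is at most $Ce^{-\zeta t}\|x_0\|$. If $a=t-S$, then by
\eqref{eq:ISS} it is at most
\[
2\|F\|Ne^{\xi}C_0e^{-(\xi-\zeta)S}\big(e^{-\zeta t}\|x_0\|+|d|_{\zeta,t}\big).
\]
Fix $S$ so that the factor in front is at most $\varepsilon/2$.

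Next, $(x-z)(a+r)=\Phi_rv$, where $v=(f(x,Fx)-f(z,Fz)+d)(a+\cdot)$. By
\eqref{eq:xz}, $\|v\|\le C_S'|d|_{\zeta,t}$ on $[0,t-a]$. Shifting an input and
extending it by zero shows that
$\|F(T(h)-I)\Phi_r\|\le\|F(T(h)-I)\Phi_S\|$ for $r\le S$. Thus \eqref{eq:concat}
yields
\[
\|F(x-z)(t)-F(x-z)(s)\|
\le\big(\|F(T(h)-I)\Phi_S\|+\|F\|\|\Phi_h\|\big)C_S'|d|_{\zeta,t}.
\]
For small $h$ the coefficient of $|d|_{\zeta,t}$ is at most $\varepsilon/2$.
\end{proof}

\subsection{Switching-based ET mechanism}

\begin{definition}\label{def:V}
A continuous $V:X\to\R_+$ is an \emph{ISS Lyapunov function} for \eqref{eq:dist}
if there are $\psi,\alpha,\gamma\in\Kinf$ such that, for all $x\in X$ and all
locally Lipschitz $d$,
\[
V(x)\le\psi(\|x\|),\qquad
D^+V(\phi(t,x,d))\big|_{t=0}\le-\alpha(V(x))+\gamma(\|d(0)\|).
\]
\end{definition}

We require no lower bound on $V$, so this class contains the coercive functions of
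\cite[Definition~1]{KaM25}. The threshold associated with $V$ is
\begin{equation}\label{eq:rho}
\rho(x)=\gamma^{-1}\big(\sigma\alpha(V(x))\big),\qquad\sigma\in(0,1).
\end{equation}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:adm}--\ref{as:equi} hold and let $\zeta\in(0,\xi)$. There
is $\tau_*>0$, depending only on $(A,B,F,f)$ and $\zeta$, such that the following
statements hold for all $\tau\in(0,\tau_*]$, with bounds independent of $\tau$.
\begin{enumerate}
\item[(i)] For every ISS Lyapunov function $V$ and every $\sigma\in(0,1)$, the
loop \eqref{eq:sys}, \eqref{eq:ET}, \eqref{eq:rho} is UGAS.
\item[(ii)] If moreover $\psi(r)=a_1r^p$, $\alpha(r)=a_2r$ and $\gamma(r)=a_3r^p$
with $p,a_i>0$, then $\|x(t)\|\le Ce^{-\zeta't}\|x_0\|$ for each
$\zeta'\in(0,\zeta]$ with $\zeta'<(1-\sigma)a_2/p$.
\item[(iii)] If instead $\rho(x)\le\sigma\|x\|$ with $0\le\sigma<1/C_0$, then
$\|x(t)\|\le Ce^{-\zeta t}\|x_0\|$.
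\end{enumerate}
\end{theorem}

The proof estimates the holding error in both phases by its own past, with a gain
below the identity. The maximum of the two gains is again below the identity, so
the small-gain iteration of \cite{JTP94} applies and nothing has to be patched.

\begin{proof}
Take $\varepsilon=1/(4L)$ and $\tau_*=h_\varepsilon$ from
Proposition~\ref{prop:gain}.

\emph{Step 1: the gain of the threshold.} For locally Lipschitz $d$ and
$x=\phi(\cdot,x_0,d)$, the dissipation inequality integrates to
\[
V(x(t))-V(x_0)\le\int_0^t\big(\gamma(\|d(s)\|)-\alpha(V(x(s)))\big)\dd s.
\]
By \eqref{eq:incr} and uniform approximation this extends to continuous $d$.
Therefore
\begin{equation}\label{eq:diss}
D^+V(x(t))\le-\alpha(V(x(t)))+\gamma(\|d(t)\|),\qquad t\ge0,
\end{equation}
for all piecewise continuous $d$.

Fix $\sigma'\in(\sigma,1)$ and $t\ge0$, and let $D=\sup_{[0,t]}\|d\|$. On $[0,t]$
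we have $D^+V\le-(1-\sigma')\alpha(V)$ wherever $\sigma'\alpha(V)\ge\gamma(D)$.
So either $\sigma'\alpha(V(x(t)))\le\gamma(D)$, or this differential inequality
holds on all of $[0,t]$. In the second case the comparison principle
\cite[Appendix~A]{Mir23} bounds $V(x(t))$ by a $\KL$-function of $V(x_0)$ and $t$.
Hence, for some $\beta_1\in\KL$,
\begin{equation}\label{eq:rhogain}
\rho(x(t))\le\max\Big\{\beta_1(\|x_0\|,t),\ \kappa_1\big(\sup_{[0,t]}\|d\|\big)\Big\},
\qquad\kappa_1(r)=\gamma^{-1}\big(\tfrac{\sigma}{\sigma'}\gamma(r)\big).
\end{equation}

\emph{Step 2: one inequality for both phases.} Let $x$ now be the ET solution and
$d$ its holding error. Suppose that $a=0$ and $t\ge0$, or that $a>0$ and
$t\ge a+1$. If $t\in[t_k,t_k+\tau)$, then $t_k\ge a$. Applying \eqref{eq:osc} from
the initial time $a$ gives
\[
\|d(t)\|\le L\|Fx(t)-Fx(t_k)\|
\le LC_\varepsilon e^{-\zeta(t-a)}\|x(a)\|+\tfrac14\sup_{[a,t]}\|d\|.
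\]
If $t\in[t_k+\tau,t_{k+1})$, then $\|d(t)\|\le\rho(x(t))$, and we apply
\eqref{eq:rhogain} from the initial time $a$. In both cases
\begin{equation}\label{eq:sg}
\|d(t)\|\le\max\Big\{\beta_2(\|x(a)\|,t-a),\ \kappa\big(\sup_{[a,t]}\|d\|\big)\Big\},
\end{equation}
where $\beta_2(r,t)=\max\{\beta_1(r,t),2LC_\varepsilon e^{-\zeta t}r\}$ and
$\kappa(r)=\max\{\kappa_1(r),r/2\}$. Note that $\kappa(r)<r$ for $r>0$.

\emph{Step 3: proof of (i).} Let $r>0$ and $\|x_0\|\le r$. As $d$ is locally
bounded, \eqref{eq:sg} with $a=0$ gives $\|d\|\le D_0:=\beta_2(r,0)$ on $\R_+$. By
\eqref{eq:ISS}, $\|x\|\le\bar r:=C_0(r+\beta_2(r,0))$ on $\R_+$. This is uniform
global stability.

Set $D_{j+1}=\kappa(D_j)$, so that $D_j\to0$. Set $s_0=0$ and choose
$s_{j+1}\ge s_j+1$ with $\beta_2(\bar r,s_{j+1}-s_j)\le D_{j+1}$. By induction,
\eqref{eq:sg} with $a=s_j$ shows that $\|d\|\le D_j$ on $[s_j,\infty)$ for all
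$j$. Thus
\[
\|x(t)\|\le C_0\big(e^{-\zeta(t-s_j)}\bar r+D_j\big),\qquad t\ge s_j.
\]
The numbers $s_j$ and $D_j$ depend on $r$ but not on $x_0$ or $\tau$. Hence the
origin is also uniformly globally attractive, and the two properties together give
a $\KL$ bound.

\emph{Step 4: proof of (ii) and (iii).} Estimates \eqref{eq:ISS} and
\eqref{eq:osc} remain true with $\zeta'\le\zeta$ in place of $\zeta$. In case (ii),
integrating \eqref{eq:diss} and using $\rho^p=\sigma a_2V/a_3$ gives
\[
\rho(x(t))^p\le Ce^{-p\zeta't}\|x_0\|^p+q|d|_{\zeta',t}^p,
\qquad q=\frac{\sigma a_2}{a_2-p\zeta'}<1.
\]
In case (iii) the same inequality holds with $p=1$, $\zeta'=\zeta$ and
$q=\sigma C_0$, by \eqref{eq:ISS}. During a dwell phase, \eqref{eq:osc} gives
$\|d(t)\|\le\max\{Ce^{-\zeta't}\|x_0\|,\frac12|d|_{\zeta',t}\}$. So for all $t$,
\[
\|d(t)\|^p\le Ce^{-p\zeta't}\|x_0\|^p+\max\{q,2^{-p}\}\,|d|_{\zeta',t}^p.
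\]
Multiplying by $e^{p\zeta't}$ and taking suprema yields
$|d|_{\zeta',t}\le Ce^{-\zeta't}\|x_0\|$. Now apply \eqref{eq:ISS}.
\end{proof}

\begin{remark}\label{rem:KM}
To recover the system $\dot x=Ax+B_0f_0(u)$ and the trigger of \cite{KaM25}, take
$U=X$, $B=I$ and $f(x,u)=B_0f_0(u)$. Their sector condition gives
Assumption~\ref{as:stab} by \cite[Proposition~2]{KaM25}, and
Proposition~\ref{prop:equi}(a) gives Assumption~\ref{as:equi}. We need $f_0$ to be
Lipschitz on the range of $F$, whereas \cite{KaM25} asks only that $f_0\circ F$ be
Lipschitz. The two requirements coincide when $F$ has finite rank. We do not claim
that $\tau_*$ reaches the largest stabilizing sampling period.

The patching condition in \cite[Theorem~1]{KaM25} involves the constants in the
bound $\|x(t)\|\le Ge^{-\chi t}\|x_0\|$ for periodic sampling. With all time
arguments zero, the $n$-th iterate appearing there is at least
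$(Ge^{-\chi\tau})^n$ times its argument, and it is required to tend to zero. This
forces $Ge^{-\chi\tau}<1$. Since $x(\tau)=T(\tau)x_0$ for $x_0\in\ker F$, the
condition fails for every $V$ and $\tau$ if $T$ is isometric and $F$ is not
injective. A harmonic oscillator with velocity feedback, in the energy norm, is
such a case.
\end{remark}

\section{Event-based stabilization without admissibility}\label{sec:nonadm}

From now on $X=H$, $U$ and $Y$ are Hilbert spaces, $F$ is compact, and
Assumptions~\ref{as:adm}--\ref{as:equi} are not imposed. Real spaces are
complexified where resolvents occur. We consider
\begin{equation}\label{eq:sys2}
\dot x(t)=Ax(t)+g(x(t))+Bf(u(t)),\qquad x(0)=x_0,
\end{equation}
where $g:H\to H$ and $f:Y\to U$ vanish at $0$ and have Lipschitz constant $L$. The
controller and the holding error are still \eqref{eq:ET} and \eqref{eq:err}, with
$f$ independent of $x$.

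\begin{assumption}\label{as:res}
$m_0:=\sup_{\re s\ge r_0}\|R(s)B\|_{\B(U,H)}<\infty$ for some $r_0>\nu$.
\end{assumption}

We have $R(s)B=(I+(\lambda-s)R(s))R(\lambda)B$. It follows that the choice of
$r_0>\nu$ is irrelevant, and that Assumption~\ref{as:res} holds for \emph{every}
$B\in\B(U,H_{-1})$ if $T$ is analytic. It also holds under
Assumption~\ref{as:adm}, because
$R(s)Bv=\sum_{l\ge0}e^{-sl}T(l)\Phi_1(e^{-s(1-\cdot)}v)$.

\subsection{Disturbed closed-loop system}

The continuous-time loop may now fail to have $H$-valued continuous solutions, so
we work in $L_2$.

\begin{prop}\label{prop:wp}
Let Assumption~\ref{as:res} hold. For $x_0\in H$ and
$d\in L_{2,\mathrm{loc}}(\R_+,U)$ there is a unique
$x=\phi(\cdot,x_0,d)\in L_{2,\mathrm{loc}}(\R_+,H)\cap C(\R_+,H_{-1})$ with
\begin{equation}\label{eq:mild}
x(t)=T(t)x_0+\int_0^tT(t-s)g(x(s))\dd s+\Phi_t\big(f(Fx)+d\big),\qquad t\ge0.
\end{equation}
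For each $S>0$, any two solutions satisfy
\begin{equation}\label{eq:incr2}
\|x-x'\|_{L_2(0,S)}\le C_S\big(\|x_0-x_0'\|+\|d-d'\|_{L_2(0,S)}\big).
\end{equation}
\end{prop}

\begin{proof}
Let $\gamma_r=\sup_{\re s\ge r}\|FR(s)B\|$. For real $\lambda,r\ge r_0$,
\[
\gamma_r\le m_0\|F(I-\lambda R(\lambda))\|
+\frac{M\|F\|}{r-\nu}\|\lambda R(\lambda)B\|.
\]
The first term tends to $0$ as $\lambda\to\infty$, by the argument for
\eqref{eq:FT}. Hence $\gamma_r\to0$ as $r\to\infty$.

Write $|v|=\|e^{-r\cdot}v\|_{L_2(0,S)}$. The Laplace transform of
$t\mapsto\Phi_tv$ is $R(s)B\hat v(s)$. By the Paley--Wiener theorem and causality,
$\Phi_tv\in H$ for almost all $t$, with $|\Phi_\cdot v|\le m_0|v|$ and
$|F\Phi_\cdot v|\le\gamma_r|v|$. Suppose that $x$ is changed by $e$ in the
right-hand side of \eqref{eq:mild}. The resulting change $\tilde e$ satisfies
\[
|\tilde e|\le\frac{LM}{r-\nu}|e|+Lm_0|Fe|,\qquad
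|F\tilde e|\le\frac{LM\|F\|}{r-\nu}|e|+L\gamma_r|Fe|.
\]
Fix $\delta>0$ with $\delta Lm_0\le\frac14$. For large $r$ the right-hand side of
\eqref{eq:mild} is then a $\frac12$-contraction of $L_2(0,S;H)$ in the equivalent
norm $\delta|e|+|Fe|$. It is also Lipschitz in $(x_0,d)$ and continuous in $t$ with
values in $H_{-1}$. All claims follow.
\end{proof}

\begin{assumption}\label{as:L2}
There are $N,\xi>0$ with
$\|e^{\xi\cdot}\phi(\cdot,x_0,0)\|_{L_2(\R_+,H)}\le N\|x_0\|$ for all $x_0\in H$.
\end{assumption}

Exponential stability of the continuous-time loop implies Assumption~\ref{as:L2}
for every $\xi$ below its decay rate. Write
$\|v\|_{\zeta,t}=\|e^{\zeta\cdot}v\|_{L_2(0,t)}$.

\begin{prop}\label{prop:L2gain}
Let Assumptions~\ref{as:res} and \ref{as:L2} hold and let $\zeta\in(0,\xi)$. There
are $\Gamma_0,\Gamma>0$ such that all solutions of \eqref{eq:mild} satisfy
\begin{equation}\label{eq:L2gain}
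\|x\|_{\zeta,t}\le\Gamma_0\|x_0\|+\Gamma\|d\|_{\zeta,t},\qquad t\ge0.
\end{equation}
\end{prop}

\begin{proof}
By causality we may set $d=0$ after time $t$. Choose $S\ge1$ with
$Ne^{-\xi(S-1)}\le\frac12e^{-\zeta S}$. Let $X_j$ and $D_j$ be the $L_2$-norms of
$x$ and $d$ on $[jS,(j+1)S]$. There is $a\in[jS,jS+1]$ with $x(a)\in H$ and
$\|x(a)\|\le X_j$. By uniqueness, $x(a+\cdot)=\phi(\cdot,x(a),d(a+\cdot))$.
Comparing with $\phi(\cdot,x(a),0)$ on $[S-1,2S]$ by \eqref{eq:incr2}, we get
\[
X_{j+1}\le\tfrac12e^{-\zeta S}X_j+C_{2S}(D_j+D_{j+1}),\qquad
X_0\le C_S(\|x_0\|+D_0).
\]
Multiply the first inequality by $e^{\zeta S(j+1)}$ and take $\ell_2$-norms over
finite ranges of $j$.
\end{proof}

\subsection{ET mechanism with a relative threshold}

\begin{theorem}\label{thm:L2}
Let $H,U,Y$ be Hilbert spaces, let $F$ be compact, and let
Assumptions~\ref{as:res} and \ref{as:L2} hold. Let $\zeta\in(0,\xi)$, let $\Gamma$
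be any gain for which \eqref{eq:L2gain} holds, and let $0\le\sigma<1/\Gamma$. Then
there are $\tau_*,C>0$ such that for every $\tau\in(0,\tau_*]$ and every threshold
with $\rho(x)\le\sigma\|x\|$, the loop \eqref{eq:sys2}, \eqref{eq:ET} has a unique
solution $x\in C(\R_+,H)$, and
\[
\|e^{\zeta\cdot}x\|_{L_2(\R_+,H)}\le C\|x_0\|,\qquad
\|x(t)\|\le C\tau^{-1/2}e^{-\zeta t}\|x_0\|,\quad t\ge0.
\]
\end{theorem}

\begin{proof}
Let $\tau\le1$. For $\lambda>\nu$ we have, as in \cite[Lemma~2.2]{LRT03},
\[
S_h:=\int_0^hT(s)B\dd s=\Big(I-T(h)+\lambda\int_0^hT(s)\dd s\Big)R(\lambda)B.
\]
So $S_h\in\B(U,H)$ is strongly continuous in $h$, and $\|FS_h\|\to0$ as $h\to0$ by
\eqref{eq:FT}. While the input $v=f(Fx(t_k))$ is held, the equation reads
\[
x(t)=T(t-s)x(s)+S_{t-s}v+\int_s^tT(t-r)g(x(r))\dd r,
\]
and it has a unique continuous solution. The resulting $x$ solves \eqref{eq:mild}
with the holding error $d$.

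For $s\in[t_k,t_{k+1})$ we have $v=f(Fx(s))+d(s)$. Gronwall's inequality therefore
gives, for $s\le t\le\min\{t_{k+1},s+\tau\}$,
\begin{equation}\label{eq:hold}
\|x(t)\|\le C\big(\|x(s)\|+\|d(s)\|\big),\qquad
\|Fx(t)-Fx(s)\|\le\epsilon(\tau)\big(\|x(s)\|+\|d(s)\|\big).
\end{equation}
Here $\epsilon$ is bounded, depends only on the system, and $\epsilon(\tau)\to0$ as
$\tau\to0$.

Let $t\in[t_k,t_k+\tau)$. Since $d(t_k)=0$, \eqref{eq:hold} gives
$\|d(t)\|\le L\epsilon(\tau)\|x(t_k)\|$. If $k\ge1$, then
$t-\tau\in[t_{k-1},t_k)$ because of the dwell time. So \eqref{eq:hold} with
$s=t-\tau$ bounds $\|x(t_k)\|$. Outside the dwell phases,
$\|d(t)\|\le\sigma\|x(t)\|$. Altogether, $\|d(t)\|\le C\|x_0\|$ for $t<\tau$, and
\[
\|d(t)\|\le\sigma\|x(t)\|+C\epsilon(\tau)\big(\|x(t-\tau)\|+\|d(t-\tau)\|\big),
\qquad t\ge\tau.
\]
With $\epsilon'=Ce^\zeta\epsilon(\tau)$ we obtain
\[
\|d\|_{\zeta,t}\le C\|x_0\|+(\sigma+\epsilon')\|x\|_{\zeta,t}+\epsilon'\|d\|_{\zeta,t}.
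\]
Choose $\tau_*$ so that
$(\sigma+\epsilon')\Gamma+\epsilon'\le(1+\sigma\Gamma)/2$ for $\tau\le\tau_*$.
Then \eqref{eq:L2gain} gives $\|x\|_{\zeta,t}+\|d\|_{\zeta,t}\le C\|x_0\|$ for all
$t$.

Finally, let $t\ge\tau$ and $s\in[t-\tau,t]$. The interval $(s,t]$ contains at most
one update. Using \eqref{eq:hold} at most twice, we get
$\|x(t)\|\le C(\|x(s)\|+\|d(s)\|)$. Squaring and averaging over $s$ gives the
pointwise bound. For $t\le\tau$ it follows from \eqref{eq:hold} with $s=0$.
\end{proof}

\begin{remark}\label{rem:lin}
Let $Y=U$, and let $A_F$ be the restriction of $A+BF$ to
$\{x\in H:Ax+BFx\in H\}$. Call $F$ \emph{stabilizing} if $A_F$ generates an
exponentially stable $C_0$-semigroup $T_F$. In that case $T_F(\cdot)x_0$ solves
\eqref{eq:mild} with $g=0$, $f=\mathrm{id}$ and $d=0$. This is the variation of
constants formula in $H_{-1}$ when $x_0\in\dom(A_F)$, and it extends by density. So
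Assumption~\ref{as:L2} holds for the linear loop. Let $\Gamma$ be its gain in
\eqref{eq:L2gain}. If $f$ is Lipschitz and $\|f(Fx)-Fx\|\le\theta_f\|x\|$ with
$\theta_f\Gamma<1$, then Assumption~\ref{as:L2} also holds for $f$, with $\zeta$ in
place of $\xi$: apply \eqref{eq:L2gain} with $d=f(Fx)-Fx$. Thus
Theorem~\ref{thm:L2} covers, with a relative threshold, the case of analytic
semigroups and unbounded $B$ raised in \cite{KaM25}.
\end{remark}

\section{Necessity of the resolvent condition}\label{sec:nec}

In this section $H$ and $U=Y$ are complex Hilbert spaces, $g=0$ and
$f=\mathrm{id}$. Until the end of the proof of Theorem~\ref{thm:nec} we suppose
that $\nu<0$ and that Assumption~\ref{as:res} fails. We first build small
functionals, each acting on one narrow band of high frequencies, for which the
phase lag of the hold can be exploited. Then we add up a sparse sequence of them.

\subsection{Functionals localized in frequency}

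By the uniform boundedness principle there is $u_0\in U$ such that $R(s)b$ is
unbounded on $\C_+$, where $b=Bu_0$. Put $b_0=R(0)b\in H$ and $m(y)=\|R(iy)b\|$.
The resolvent identity gives
\begin{equation}\label{eq:Rb}
R(s)b=b_0-sR(s)b_0,\qquad\|R(r+iy)b\|\le(1+M)m(y)\quad(r\ge0).
\end{equation}
So $m$ is unbounded, and $m(y)=o(|y|)$ by the Riemann--Lebesgue lemma. Let
$\omega_n$ maximize $m(y)/(n+|y|)$ and put $m_n=m(\omega_n)$. As
$m_n\ge nm(y)/(n+|y|)$ for each $y$, we have $m_n\to\infty$ and
$|\omega_n|\to\infty$. After passing to a subsequence, $m_n\ge1$,
$|\omega_n|\ge1$, and all $\omega_n$ have the same sign. By maximality,
\begin{equation}\label{eq:m}
m(y)\le m_n\max\{1,|y|/|\omega_n|\}\le m_n\big(1+|y-\omega_n|/|\omega_n|\big).
\end{equation}
Define
\[
W_n=\frac{|\omega_n|}{\sqrt{m_n}},\quad\lambda_n=W_n+i\omega_n,\quad
J_n=W_nR(\lambda_n),\quad e_n=\frac{R(i\omega_n)b}{m_n},
\]
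\[
c_nx=m_n^{-1}\langle J_n^2x,e_n\rangle,\qquad G_n(s)=c_nR(s)b.
\]
We have $\|e_n\|=1$, $\|J_n\|\le M$ and $AJ_n=\lambda_nJ_n-W_nI$. Hence $c_n$ and
$c_n':=c_n(I+A)$ are bounded functionals on $H$, with
\begin{equation}\label{eq:cn}
\|c_n\|\le C/m_n,\qquad\|c_n'\|\le C|\omega_n|/m_n.
\end{equation}
Let $b_n=J_n^2b/m_n\in\dom(A)$ and $h_n(s)=R(s)b_n$. Then
$G_n(s)=\langle h_n(s),e_n\rangle$. This function is holomorphic near $\C_+$, and
$|G_n(s)|\le C_n/|s|$ on $\C_+$.

\begin{prop}\label{prop:band}
After passing to a subsequence, there are a compact set $K\subset\C$ with $0\in K$,
a point $w\notin\conv K$, a number $\theta=\pm2\pi/\ell$ with an integer
$\ell\ge2$, and periods $\tau_n\to0^+$, such that
$\sup_y\operatorname{dist}(G_n(iy),K)\to0$ and the vectors
\[
x_n=\big(e^{i\theta}I-T(\tau_n)\big)^{-1}\int_0^{\tau_n}T(t)b\dd t\in H
\]
satisfy $c_nx_n\to w$, and $c_jx_n\to0$ for each fixed $j$, as $n\to\infty$.
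\end{prop}

\begin{proof}
\emph{Step 1: localization.} Let $p_n=p_n(y)=W_n/(\lambda_n-iy)$. Two applications
of the resolvent identity give
\[
m_nh_n(iy)=p_n^2R(iy)b-p_n^2R(\lambda_n)b-p_nJ_nR(\lambda_n)b.
\]
By \eqref{eq:Rb}, $\|R(\lambda_n)b\|\le C\sqrt{m_n}$. Also $|p_n|\le1$,
$|p_n||y-\omega_n|\le W_n$ and $p_n(\omega_n)=1$. With \eqref{eq:m} this gives
\begin{equation}\label{eq:loc}
|G_n(iy)|\le\|h_n(iy)\|\le(1+Cm_n^{-1/2})|p_n(y)|,\qquad
\|h_n(i\omega_n)-e_n\|\to0.
\end{equation}
Along a subsequence, the compact sets $G_n(i\R)\cup\{0\}$ converge in the Hausdorff
metric to a compact subset $K$ of the closed unit disc, and $0,1\in K$.

\emph{Step 2: $-1\notin\conv K$.} As $-1$ is an extreme point of the disc, it is
enough to show that $-1\notin K$. Suppose that $G_n(iy_n)\to-1$, and put
$v_0=h_n(i\omega_n)$, $v_1=h_n(iy_n)$. By \eqref{eq:loc}, $\|v_0-e_n\|\to0$ and
$\|v_1+e_n\|\to0$. Let
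\[
\mu=\tfrac i2(\omega_n+y_n),\quad\kappa=\tfrac i2(\omega_n-y_n),\quad
\Lambda=\mu I-A,\quad v=2h_n(\mu)-v_0-v_1.
\]
For large $n$ we have $\kappa\ne0$, and $v$ is bounded uniformly in $n$. From
$b_n=\Lambda h_n(\mu)=(\Lambda+\kappa)v_0=(\Lambda-\kappa)v_1$ we get
\[
\Lambda v=\kappa(v_0-v_1),\qquad\Lambda^2v=-\kappa^2(v_0+v_1).
\]
The operator $-\Lambda$ generates a semigroup bounded by $M$, so the Kallman--Rota
inequality $\|\Lambda v\|^2\le4M^2\|v\|\|\Lambda^2v\|$ holds
\cite[Lemma~1.2.8]{Paz83}. Hence
$\|v_0-v_1\|^2\le4M^2\|v\|\|v_0+v_1\|$. The left side tends to $4$ and the right
side to $0$, a contradiction.

\emph{Step 3: choice of $\theta$, $w$ and $\tau_n$.} Let
\[
z(\theta)=\frac{1-e^{-i\theta}}{i\theta}=e^{-i\theta/2}\,\frac{\sin(\theta/2)}{\theta/2},
\]
and take $\theta=\pm2\pi/\ell$ with the sign of the $\omega_n$. Then
$z(\theta)^\ell\to-1$ as $\ell\to\infty$. Fix $\ell\ge2$ with
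$z(\theta)^\ell\notin\conv K$. Since $1\in K$, multiplication by $z(\theta)$ does
not map $\conv K$ into itself. So there is $\eta\in K$ with
$w:=z(\theta)\eta\notin\conv K$, and in particular $\eta\ne0$. Choose $y_n$ with
$G_n(iy_n)\to\eta$. By \eqref{eq:loc}, $|y_n-\omega_n|=O(W_n)=o(|\omega_n|)$. Hence
$\tau_n:=\theta/y_n$ is positive for large $n$ and tends to $0$.

\emph{Step 4: aliasing.} Expanding the inverse in a Neumann series gives
\[
c_jx_n=\int_0^\infty\langle T(t)b_j,e_j\rangle\,e^{-i\theta\lceil t/\tau_n\rceil}\dd t.
\]
The Fourier expansion
$e^{-i\theta\lceil t\rceil}=\sum_{k\in\mathbb Z}z(\theta+2\pi k)e^{-i(\theta+2\pi k)t}$
converges in $L_2(l,l+1)$, uniformly in the integer $l$. Since $T$ decays
exponentially, we may integrate term by term. This gives the classical aliasing
formula
\[
c_jx_n=\sum_{k\in\mathbb Z}z(\theta+2\pi k)\,G_j\Big(i\frac{\theta+2\pi k}{\tau_n}\Big).
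\]
For fixed $j$ the sum is bounded by $2C_j\tau_n\sum_k|\theta+2\pi k|^{-2}$, which
tends to $0$. For $j=n$ the term with $k=0$ tends to $w$. The other frequencies are
$y_n+k\ell|y_n|$, and for large $n$ their distance from $\omega_n$ is at least
$|k||\omega_n|$. By \eqref{eq:loc} their total contribution is at most
$C(W_n/|\omega_n|)\sum_{k\ne0}k^{-2}$, which tends to $0$.
\end{proof}

\subsection{Resolvent estimates}

For a vector- or operator-valued function $Q$ on $\C_+$ put
\[
\normt{Q}^2=\sup_{r>0}\,(1+r)\int_\R\|Q(r+iy)\|^2\dd y.
\]
Since $\nu<0$, Plancherel's theorem gives
\begin{equation}\label{eq:Pl}
\normt{R(\cdot)x}+\normt{R(\cdot)^*x}\le C\|x\|,\qquad\normt{cR(\cdot)}\le C\|c\|,
\end{equation}
for $x\in H$ and bounded functionals $c$. Define rank-one operators by
$Q_n(s)x=(c_nR(s)x)\,R(s)b$.

\begin{prop}\label{prop:Q}
(a) $\sup_n\normt{Q_n}<\infty$.
(b) For fixed $n$, $\normt{\one_{|s|>\varrho}Q_n}\to0$ as $\varrho\to\infty$.
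(c) For fixed $\varrho$ and a fixed orthogonal projection $P$ of finite rank,
$\normt{\one_{|s|\le\varrho}Q_n}+\normt{Q_nP}+\normt{PQ_n}\to0$ as $n\to\infty$.
\end{prop}

\begin{proof}
By \eqref{eq:Rb}, $\chi(s)=R(s)b/(1+s)$ is the Laplace transform of
\[
k(t)=e^{-t}b_0-T(t)b_0+\int_0^te^{-(t-t')}T(t')b_0\dd t'.
\]
This function is continuous, decays exponentially, and vanishes at $0$. So
$r\mapsto\sqrt{1+r}\,e^{-r\cdot}k$ is continuous from $\R_+$ to $L_2(\R_+,H)$ and
tends to $0$ as $r\to\infty$. Its range is relatively compact, and hence the Fourier
transforms have uniformly small tails. It follows that $\normt{\chi}<\infty$ and
$\normt{\one_{|s|>\varrho}\chi}\to0$ as $\varrho\to\infty$. The identity
$(1+s)R(s)=I+(I+A)R(s)$ gives
\begin{equation}\label{eq:Qchi}
Q_n(s)x=\big(c_nx+c_n'R(s)x\big)\chi(s).
\end{equation}
Thus $\|Q_n(s)\|\le C_n\|\chi(s)\|$, which proves (b).

Write $s=r+iy$. For $|y|\le|\omega_n|$, \eqref{eq:Rb} and \eqref{eq:m} give
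$\|R(s)b\|\le Cm_n$. For $|y|>|\omega_n|$ they give
$\|\chi(s)\|\le Cm_n/|\omega_n|$. Using the definition of $Q_n$ in the first region
and \eqref{eq:Qchi} in the second, we get
\[
\normt{Q_n}\le Cm_n\normt{c_nR(\cdot)}+\|c_n\|\,\normt{\chi}
+\frac{Cm_n}{|\omega_n|}\normt{c_n'R(\cdot)}.
\]
Now (a) follows from \eqref{eq:cn} and \eqref{eq:Pl}.

For (c), note first that $\|Q_n(s)\|\le C_\varrho\|c_n\|$ when $|s|\le\varrho$. If
$x\in\dom(A)$, then $c_n'R(s)x=c_nR(s)(I+A)x$, so \eqref{eq:Qchi} gives
$\normt{Q_nx}\le C_x\|c_n\|$. If $x\in\dom(A^*)$, then
$\langle R(s)b,x\rangle=-\langle R(s)b_0,A^*x\rangle$ is bounded on $\C_+$. As
$\|Q_n(s)^*x\|=|\langle R(s)b,x\rangle|\,\|c_nR(s)\|$, we get
$\normt{Q_n^*x}\le C_x\|c_n\|$. By (a) and density,
$\normt{Q_nx}+\normt{Q_n^*x}\to0$ for all $x\in H$. Apply this to an orthonormal
basis of the range of $P$.
\end{proof}

\subsection{A feedback that does not survive sampling}

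We use the theorem of Gomilko \cite{Gom99} and Shi and Feng \cite{ShF00}. Let
$\tilde A$ be a closed, densely defined operator on a Hilbert space whose resolvent
$\tilde R(s)$ exists for $\re s>0$. If
\[
\sup_{r>0}\ r\int_\R\big(\|\tilde R(r+iy)x\|^2+\|\tilde R(r+iy)^*x\|^2\big)\dd y<\infty
\quad\text{for all }x,
\]
then $\tilde A$ generates a bounded $C_0$-semigroup.

\begin{theorem}\label{thm:nec}
Let $H,U$ be complex Hilbert spaces, let $T$ be exponentially stable, and let
$B\in\B(U,H_{-1})$ violate Assumption~\ref{as:res}. Then there is a stabilizing
feedback $F\in\B(H,U)$ of rank one and arbitrarily small norm, together with
numbers $\tau_j\to0^+$ and $\sigma_j>0$, with the following property. For
$\tau=\tau_j$ and $\rho(x)=\sigma\|x\|$ with $0\le\sigma\le\sigma_j$, the system
$\dot x=Ax+Bu$ with the controller \eqref{eq:ET} has a nonzero periodic solution.
\end{theorem}

\begin{proof}
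\emph{Step 1: a sparse subsequence.} Fix $\varepsilon\in(0,|w|/2)$. By a gliding
hump argument we choose indices $n_1<n_2<\dots$, radii
$0=\varrho_0<\varrho_1<\dots$, and orthogonal projections $0=P_0\le P_1\le\dots$ of
finite rank. With $E_j=P_j-P_{j-1}$ and
$\Omega_j=\{s\in\C_+:\varrho_{j-1}<|s|\le\varrho_j\}$, they will satisfy
\begin{align}
&\normt{Q_{n_j}-\one_{\Omega_j}E_jQ_{n_j}E_j}\le2^{-j},\qquad
\|c_{n_j}\|\le\varepsilon2^{-j},\label{eq:h1}\\
&\operatorname{dist}(G_{n_j}(iy),K)\le\varepsilon\ \text{ for all }y,\qquad
|G_{n_j}(iy)|\le\varepsilon2^{-j}\ \text{ for }iy\notin\Omega_j,\label{eq:h2}\\
&|c_{n_j}x_{n_l}-w\delta_{jl}|\le\varepsilon2^{-\max\{j,l\}}.\label{eq:h3}
\end{align}
Suppose that the first $j-1$ choices have been made. By
Proposition~\ref{prop:Q}(c), for all large $n$ the function $Q_n$ is within
$2^{-j-1}$ of
\[
\one_{|s|>\varrho_{j-1}}(I-P_{j-1})Q_n(I-P_{j-1})
\]
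in the norm $\normt{\cdot}$. By Proposition~\ref{prop:band} and $\|c_n\|\to0$, all
large $n$ also satisfy the bound on $\|c_n\|$, the new conditions in
\eqref{eq:h3}, the first bound in \eqref{eq:h2}, and the second one for
$|y|\le\varrho_{j-1}$. Fix such an $n=n_j$.

Next choose $\varrho_j$ so large that \eqref{eq:h2} holds and
$\normt{\one_{|s|>\varrho_j}Q_n}\le2^{-j-2}$. The operators $Q_n(s)$ with
$s\in\C_+$, $|s|\le\varrho_j$, form a norm-compact set of finite-rank operators. So
there is a finite-rank $P_j\ge P_{j-1}$ with
$\normt{\one_{|s|\le\varrho_j}(Q_n-P_jQ_nP_j)}\le2^{-j-2}$. Since
$(I-P_{j-1})P_j=E_j$, this gives \eqref{eq:h1}. From now on we write $j$ for $n_j$.

\emph{Step 2: the feedback.} By \eqref{eq:h3}, the matrix $(c_jx_l)_{l,j}$ differs
from $wI$ by at most $\varepsilon$ in $\B(\ell_\infty)$. Hence there is
$(a_j)\in\ell_\infty$ with
\[
\sum_ja_jc_jx_l=1\quad\text{for all }l,\qquad\sup_j|wa_j-1|\le2\varepsilon/|w|.
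\]
Put $c=\sum_ja_jc_j$ and $Fx=(cx)u_0$. Then $\|F\|=O(\varepsilon)$, and $cx_l=1$
for all $l$.

Let $G(s)=cR(s)b=\sum_ja_jG_j(s)$. The sets $\Omega_j$ are disjoint and $0\in K$.
So \eqref{eq:h2} shows that on $i\R$ every partial sum of $wG$ is within
$C\varepsilon$ of $K$, with $C$ independent of $\varepsilon$ and of the partial
sum. These sums are holomorphic and vanish at infinity in $\C_+$. Apply the maximum
principle for each supporting half-plane of $\conv K$. It shows that the partial
sums, and hence $wG$, stay within $C\varepsilon$ of $\conv K$ on $\C_+$. Because
$w\notin\conv K$, for small $\varepsilon$ we obtain
\begin{equation}\label{eq:nyq}
\inf_{s\in\C_+}|1-G(s)|>0.
\end{equation}

\emph{Step 3: $F$ is stabilizing.} For $x,x'\in H$, the equation $(sI-A_F)x'=x$ is
equivalent to $x'=R(s)x+(cx')R(s)b$. By \eqref{eq:nyq}, for $s\in\C_+$ it has the
unique solution
\[
(sI-A_F)^{-1}x=R(s)x+\frac{Q(s)x}{1-G(s)},\qquad
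Q(s)x=(cR(s)x)R(s)b=\sum_ja_jQ_j(s)x.
\]
In particular $A_F$ is closed. By \eqref{eq:Rb}, $R(r)b\to0$ as $r\to\infty$. Hence
$r(rI-A_F)^{-1}x\to x$, and $A_F$ is densely defined.

Now use \eqref{eq:h1}, the disjointness of the $\Omega_j$, the orthogonality of the
$E_j$ and Proposition~\ref{prop:Q}(a). They give
\[
\normt{Qx}\le\sup_j|a_j|\Big(\|x\|+\Big(\sum_j\normt{Q_j}^2\|E_jx\|^2\Big)^{1/2}\Big)
\le C\|x\|,
\]
and in the same way $\normt{Q^*x}\le C\|x\|$. Together with \eqref{eq:Pl} and
\eqref{eq:nyq}, this verifies the Gomilko--Shi--Feng condition. So $A_F$ generates a
bounded $C_0$-semigroup $T_F$. The weight in $\normt{\cdot}$ is $1+r$, so we may
let $r\to0$ in Plancherel's identity and obtain
$\int_0^\infty\|T_F(t)x\|^2\dd t<\infty$ for all $x$. By Datko's theorem
\cite[Theorem~4.4.1]{Paz83}, this implies that $T_F$ is exponentially stable.

\emph{Step 4: periodic solutions.} Start at $x_j$ and sample with period $\tau_j$.
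Since $Fx_j=u_0$, the definition of $x_j$ gives
\[
x(\tau_j)=T(\tau_j)x_j+\int_0^{\tau_j}T(t)b\dd t=e^{i\theta}x_j.
\]
So $x(k\tau_j)=e^{ik\theta}x_j$, and the solution is nonzero with period
$\ell\tau_j$. At the end of each sampling interval the error has norm
$|1-e^{i\theta}|\|u_0\|$ and the state has norm $\|x_j\|$. For
$\sigma\le\sigma_j:=|1-e^{i\theta}|\|u_0\|/\|x_j\|$, the rule \eqref{eq:ET}
therefore gives $t_k=k\tau_j$ along this solution.
\end{proof}

\begin{corollary}\label{cor:iff}
Let $H,U$ be complex Hilbert spaces, let $T$ be exponentially stable, and let
$B\in\B(U,H_{-1})$. For $\dot x=Ax+Bu$ the following are equivalent.
\begin{enumerate}
\item[(i)] $R(s)B$ is bounded on a right half-plane.
\item[(ii)] For every compact stabilizing $F$, the periodically sampled loop is
exponentially stable for all sufficiently small periods.
\item[(iii)] For every compact stabilizing $F$ there are $\tau_*,\sigma_*>0$ such
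that the ET loop with $\rho(x)=\sigma\|x\|$ is exponentially stable for all
$\tau\in(0,\tau_*]$ and $\sigma\in(0,\sigma_*]$.
\end{enumerate}
\end{corollary}

\begin{proof}
Theorem~\ref{thm:L2} and Remark~\ref{rem:lin} show that (i) implies (ii) and (iii).
If (i) fails, then both fail by Theorem~\ref{thm:nec}.
\end{proof}

\begin{remark}
Condition (i) implies (ii) and (iii) without stability of $T$, and it is unchanged
when $A$ is replaced by $A-aI$. So for an arbitrary generator $A$, (i) holds if and
only if (ii) holds for all plants $(A-aI,B)$ with $a\ge0$.
\end{remark}

\section{Examples}

\emph{Boundary actuation through a wide sector.} On $X=L_2(0,\pi)$ consider
\[
w_t=w_{zz}+2w,\qquad w(t,0)=f(u(t)),\qquad w(t,\pi)=0.
\]
Here $f:\R\to\R$ is globally Lipschitz, $f(0)=0$, and $uf(u)\ge au^2$ for some
$a>0$. Let $b=\sqrt{2/\pi}$. In the basis $b\sin jz$ the equation becomes
$\dot w_j=(2-j^2)w_j+bjf(u)$. Hence $\|T(t)B\|=O(t^{-3/4})$ as $t\to0$, and
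Assumption~\ref{as:adm} holds.

Take $Fw=-kw_1$ with $\mu:=kab-1>0$. Assumption~\ref{as:equi} holds by
Proposition~\ref{prop:equi}. The function $V(w)=|w_1|$ satisfies
$D^+V\le-\mu V+b|d|$. For $d=0$ the first mode decays exponentially. The other modes
form an exponentially stable system with an admissible input operator and an
exponentially decaying input, which gives Assumption~\ref{as:stab}. By
Theorem~\ref{thm:main}(ii), the trigger
\[
|f(-kw_1(t_k))-f(-kw_1(t))|\ge\sigma\mu b^{-1}|w_1(t)|
\]
gives exponential stability for all $\sigma\in(0,1)$ with one common dwell time. The
ratio of the Lipschitz constant of $f$ to $a$ is arbitrary.

\smallskip
\emph{A non-admissible input operator.} Let $H=U=\ell_2$,
$A=\operatorname{diag}(-2^j)$ and $B=\operatorname{diag}(2^j)$, $j\ge1$. Then
$\|R(s)B\|\le1$ on $\C_+$. Let $v(1-s)$ be the $j$-th unit vector for
$s\in(2^{-j},2^{1-j}]$. Every coordinate of $\Phi_1v$ equals $e^{-1}-e^{-2}$, so
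$\Phi_1v\notin H$. Now take the direct sum with $\operatorname{diag}(-1+ij)$ and a
bounded input operator. The resulting plant satisfies Assumption~\ref{as:res},
although its semigroup is not analytic and its input operator is not admissible.

\smallskip
\emph{Failure of the resolvent condition.} Let $H=\ell_2$, $U=\C$,
$A=\operatorname{diag}(-1+ij)$ and $Bu=(j^{1/4}u)_{j\ge1}$. Then
$B\in\B(\C,H_{-1})$ and $\|R(ij)B\|\ge j^{1/4}$. By Theorem~\ref{thm:nec}, this
plant has arbitrarily small stabilizing feedbacks that lose asymptotic stability
along a sequence of sampling periods tending to zero.

\end{document}
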